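# Locally Optimal Estimation of Fréchet Means in $\ell_p$ Spaces under Heavy Tails and Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of high confidence and adversarial contamination when estimating a Fréchet mean in $\ell_p$, $1<p<\infty$, answering questions of Bartl, Lugosi, Oliveira and Rico. Assuming only a finite variance $\sigma^2$, we construct an estimator whose error is bounded by two terms. The first is $C_p\sigma n^{-1/(s(s-1))}$, with $s=\max(p,2)$. It does not depend on the dimension, the confidence or the contamination, and it is optimal in the worst case. The second is a local modulus of continuity of the Fréchet mean. It matches a two-point lower bound at every distribution, up to universal factors in its value and its arguments. The same decomposition holds for every functional that is Lipschitz in an equicontinuous integral probability metric. Finally, we show that the Fréchet mean is polynomially easier to estimate than the ordinary mean when $p<2$, and polynomially harder when $p>2$.

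## 1 Introduction

### 1.1 Motivation and goal

Learning algorithms often have to summarize data that are heavy-tailed, partly corrupted, and compared through a non-Euclidean distance. The Euclidean case is well understood. If the covariance is $\Sigma$ and a fraction $\varepsilon$ of the $n$ observations is corrupted, the mean can be estimated with probability $1-\delta$ to within a constant multiple of

$$
\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\|\Sigma\|_{\rm op}\Big(\frac{\log(1/\delta)}{n}+\varepsilon\Big)}
$$

(Lugosi and Mendelson, 2021). The first term is called *global* and the second *local*.

Bartl, Lugosi, Oliveira and Rico (2025) extended this decomposition to Fréchet means. Their results cover uniformly convex Banach spaces of power type 2, and hence $\ell_p$ for $1<p\le2$. They observe that their local term is suboptimal in $\ell_p$, and they leave the following problems open:

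1. **Correct bounds.** Determine the correct local term in $\ell_p$.
2. **Lower bounds.** Establish information-theoretic lower bounds on the accuracy of Fréchet mean estimators.
3. **Comparison with the mean.** Compare the sample complexity of the Fréchet mean with that of the ordinary mean, even in $\ell_p$.

The difficulty is that the Fréchet mean is a nonlinear function of the distribution. In $\ell_p$, the curvature of the risk depends strongly on the distribution and on the direction, and it need not be finite. Replacing it by the convexity constant of the space can lose a power of the dimension (Section 3.1).

Our goal is to solve the three problems in $\ell_p$ for all $1<p<\infty$, assuming only a second moment.

### 1.2 Notation and problem definition

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a Polish space $\mathcal X$, and let $P_n$ be their empirical measure. We write $Pf=\int f\,dP$. We observe an *$\varepsilon$-contamination* of the sample: an adversary inspects it and replaces at most $\varepsilon n$ points. Estimators may depend on $\varepsilon\ge0$ and $\delta\in(0,1)$, but not on $P$. Throughout, we set

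$$
\eta=\frac{\log(2/\delta)}{n}\qquad\text{and assume}\qquad \eta+\varepsilon\le c_0 .
$$

The universal constants $c_0$, $C_0$ and $K$ are fixed in Appendix A. The constants $c_p,C_p>0$ depend only on $p$ and may change from line to line.

The space $\ell_p$ may have finitely or countably many coordinates. Its norm is $\|\cdot\|$, and $q=p/(p-1)$, $s=\max(p,2)$. If $P$ has a finite second moment, its Fréchet mean and variance are

$$
m(P)=\operatorname*{argmin}_{y\in\ell_p}P\|X-y\|^2,\qquad \sigma^2(P)=P\|X-m(P)\|^2 .
$$

The minimizer exists and is unique by reflexivity and strict convexity. Let $\varphi(t)=\operatorname{sgn}(t)|t|^{p-1}$, applied coordinatewise to vectors. The gradient of $\frac12\|x\|^2$ is

$$
J(x)=\|x\|^{2-p}\varphi(x),\qquad J(0)=0 .
$$

It satisfies $\|J(x)\|_q=\|x\|$ and $PJ(X-m(P))=0$, and it is uniformly continuous on bounded sets.

We now define the local term for a general functional $\theta$ with values in a complete separable metric space $(\Theta,\mathsf d)$.

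**Definition 1.** Let $\mathcal D_P$ be the set of probability densities with respect to $P$ that are bounded by $35$. For $u,v\ge0$, define

$$
\mathcal N_P(u,v)=\Big\{\rho P:\ \rho\in\mathcal D_P,\ \ P(\rho_1-1)^2\le u\ \text{ and }\ P|\rho-\rho_1|\le v\ \text{ for some }\rho_1\in\mathcal D_P\Big\}.
$$

The *local modulus* of $\theta$ at $P$ is

$$
\omega_P(u,v)=\sup_{Q\in\mathcal N_P(u,v)}\mathsf d\big(\theta(Q),\theta(P)\big).
$$

**Remark 1.** The step from $P$ to $\rho_1P$ is one that sampling cannot reliably detect. The step from $\rho_1P$ to $\rho P$ is one that the adversary can hide. The bound on the densities excludes alternatives with much heavier tails than $P$. Its numerical value comes from the proof.

**Example 1.** For the Euclidean mean, Cauchy–Schwarz gives $\omega_P(\eta,\varepsilon)\le\|\Sigma\|_{\rm op}^{1/2}(\sqrt\eta+\sqrt{35\varepsilon})$. This is the usual local term.

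### 1.3 Contributions

1. **Fréchet means.** In every $\ell_p$, a single estimator has error at most
$$C_p\,\sigma(P)\,n^{-1/(s(s-1))}+3\,\omega_P(K\eta,K\varepsilon)$$
with probability $1-\delta$ (Theorem 5).

2. **Optimality.** At every $P$, the quantity $\frac12\omega_P(\eta/2,\varepsilon)$ is a local minimax lower bound (Theorem 4). The global term is also necessary (Theorem 9).

3. **Comparison with the mean.** At fixed confidence, the dimension-free minimax rate of the Fréchet mean is $n^{-1/2}$ for $p\le2$ and $n^{-1/(p(p-1))}$ for $p\ge2$. Its order relative to the rate of the ordinary mean reverses at $p=2$ (Corollary 10).

4. **General functionals.** For any functional that is Lipschitz in an equicontinuous integral probability metric, confidence and contamination cost only the local modulus (Theorem 3). No linearity or differentiability is needed.

### 1.4 Overview of existing robust estimation methods

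Moduli of continuity as benchmarks go back to Le Cam's two-point method and to Donoho and Liu (1991). Cai and Low (2015) use them at a fixed instance. Their attainability is best understood for linear functionals (Juditsky and Nemirovski, 2009). The benchmark closest to Definition 1 is that of Dang, Lee, Song and Valiant (2023). They treat the mean of a real random variable without contamination, using Hellinger neighborhoods with bounded likelihood ratio.

Lugosi and Mendelson (2019) estimate means in general norms. Oliveira and Resende (2023) bound the error of trimmed means uniformly over a class of functions, with a local term given by the largest moments in the class. Lugosi and Mendelson (2024) obtain direction-dependent errors for Euclidean means under a moment equivalence assumption.

Our Proposition 1 builds on the truncation arguments of these papers. Its new feature is that the error for each function is attained by a nearby *probability distribution*, with no multiplicative loss. This is what allows us to pass to nonlinear functionals.

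Our estimator belongs to the minimum distance family (Donoho and Liu, 1988; Zhu, Jiao and Steinhardt, 2022). Its final step is an adaptation rule in the style of Lepski (1990).

**Existing methods for Fréchet means.** Hsu and Sabato (2016), Yun and Park (2022), and Kim, Park and Bhattacharya (2025) obtain exponential concentration through medians of block estimates. In these bounds, $\log(1/\delta)$ multiplies the global variance. Bartl et al. (2025) separate the two variances, and theirs is the work closest to ours.

## 2 Mathematical models

### 2.1 General functionals

Let $\mathcal F$ be a countable class of $P$-integrable functions that is symmetric, meaning $\mathcal F=-\mathcal F$. Let $\operatorname{co}\mathcal F$ be the set of its finite convex combinations with rational weights. Put

$$
\|Q-Q'\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf-Q'f|,\qquad V_n(P,\mathcal F)=\mathbb E\|P_n-P\|_{\mathcal F}.
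$$

Let $k=\lceil2C_0(\eta+\varepsilon)n\rceil$. For $x\in\mathcal X^n$, let $T_x(f)$ be the average of $f(x_1),\dots,f(x_n)$ after deleting the $k$ largest and the $k$ smallest values. We abbreviate

$$
\mathcal N_P=\mathcal N_P(K\eta,K\varepsilon),\qquad \bar\omega_P=\omega_P(K\eta,K\varepsilon),\qquad h_P(f)=\sup_{Q\in\mathcal N_P}Qf .
$$

The *acceptance region* of a candidate $P$ with tolerance $V>0$ is

$$
A(P,\mathcal F,V)=\Big\{x\in\mathcal X^n:\ \sup_{f\in\operatorname{co}\mathcal F}\big(T_x(f)-h_P(f)\big)<KV\Big\}.
$$

> **Algorithm 1: Smallest accepted ball**
>
> 1. Consider all pairs $(P,V)$ with $V>0$ and $V\ge V_n(P,\mathcal F)$. Accept a pair if the observed sample lies in $A(P,\mathcal F,V)$.
> 2. To each accepted pair, attach the ball with center $\theta(P)$ and radius $KV+\bar\omega_P$.
> 3. Return the center of an accepted ball whose radius is within a factor two of the infimum.

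Lemma 11 gives a Borel version of the last step, including the degenerate cases. The algorithm rests on two facts. The first is that the true distribution is accepted.

**Proposition 1.** *Let $V>0$ and $V\ge V_n(P,\mathcal F)$. With probability at least $1-\delta/2$, every $\varepsilon$-contamination of a sample from $P$ lies in $A(P,\mathcal F,V)$.*

The second is that any two accepted distributions have neighbors that nearly agree.

**Proposition 2.** *Suppose that $A(P,\mathcal F,V)$ and $A(P',\mathcal F',V')$ intersect, and let $\mathcal H\subseteq\mathcal F\cap\mathcal F'$ be nonempty and symmetric. Then there are $Q\in\mathcal N_P$ and $Q'\in\mathcal N_{P'}$ such that $\|Q-Q'\|_{\mathcal H}\le K(V+V')$.*

*Proof.* See Appendix B for Proposition 1 and Appendix C for Proposition 2. ∎

#### 2.1.1 Statistical theory

**Assumption 1.**

1. The class $\mathcal F$ is countable, symmetric and equicontinuous at each point.
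2. The functional $\theta$ is defined on $\mathcal P=\{P:P\sup_{f\in\mathcal F}|f|<\infty\}$.
3. For all $Q,Q'\in\mathcal P$, we have $\mathsf d(\theta(Q),\theta(Q'))\le\|Q-Q'\|_{\mathcal F}$.

**Theorem 3.** *Under Assumption 1, for every $P\in\mathcal P$ and every $\varepsilon$-contamination, the output $\widehat\theta$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathsf d\big(\widehat\theta,\theta(P)\big)\le3K\,V_n(P,\mathcal F)+3\,\omega_P(K\eta,K\varepsilon).
$$

The lower bound does not need Assumption 1. In particular, it applies to Fréchet means in any metric space where they are uniquely defined.

**Theorem 4.** *Let $\delta\le1/512$, let $P$ be arbitrary, and let $0\le r<\frac12\omega_P(\eta/2,\varepsilon)$. There are $Q\in\mathcal N_P(\eta/2,\varepsilon)$ and an $\varepsilon$-contamination of a sample from $Q$ with the following property. If an estimator has error at most $r$ with probability at least $1-\delta$ on a clean sample from $P$, then its error under $Q$ exceeds $r$ with probability at least $1/4$.*

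*Proof.* Both theorems are proved in Appendix C. ∎

**Remark 2.** Up to a factor six, the local term of Theorem 3 is the lower bound for sample size about $n/(2K)$ and contamination $K\varepsilon$. That lower bound holds even for an estimator told that the distribution is one of two given candidates. This is the sense in which we call the local term optimal.

**Example 2.** For the ordinary mean in a separable Banach space, let $\mathcal F$ be a countable symmetric norming subset of the dual unit ball. Then $V_n$ is the expected error of the sample mean, and Theorem 3 needs only a first moment.

### 2.2 Fréchet means in $\ell_p$

We now take $\theta=m$. For $\tau>0$, define

$$
\mathcal F_{P,\tau}=\big\{x\mapsto\langle J(x-y),v\rangle:\ \|y-m(P)\|<21\tau,\ \|v\|\le1\big\},
$$

where $y$ and $v$ range over finitely supported rational vectors.

We run Algorithm 1 over the pairs $(P,\tau)$ with $\tau>0$ and $\tau\ge\sigma(P)$. A pair is accepted if both of the following hold:

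- The sample lies in $A(P,\mathcal F_{P,\tau},C_p\tau n^{-1/s})$.
- More than half of the observations are at distance less than $4\tau$ from $m(P)$.

The attached ball has center $m(P)$ and radius $C_p'\tau n^{-1/(s(s-1))}+\bar\omega_P$. Both constants depend only on $p$ and are determined in Appendix E. Call the output $\widehat m$.

#### 2.2.1 Statistical theory

**Theorem 5.** *Let $1<p<\infty$. For every $P$ on $\ell_p$ with a finite second moment and every $\varepsilon$-contamination, with probability at least $1-\delta$,*

$$
\|\widehat m-m(P)\|\le C_p\,\sigma(P)\,n^{-1/(s(s-1))}+3\,\omega_P\Big(\frac{K\log(2/\delta)}{n},\,K\varepsilon\Big).
$$

The geometric input is a bound on the gradient process that is uniform in the base point $y$. It involves no logarithm of $n$ or of the dimension, although $J$ is not Lipschitz when $p<2$. Below, $\xi_1,\dots,\xi_n$ are independent random signs.

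**Proposition 6.** *For all $x_1,\dots,x_n\in\ell_p$ and $R>0$,*

$$
\mathbb E\sup_{\|y\|\le R}\Big\|\sum_{i=1}^n\xi_iJ(x_i-y)\Big\|_q\le C_p\,n^{1/2-1/s}\Big(\sum_{i=1}^n(\|x_i\|+R)^2\Big)^{1/2}.
$$

The modulus can always be bounded through the weak moments of the gradient,

$$
\nu_r=\sup_{\|v\|\le1}\big(P|\langle J(X-m(P)),v\rangle|^r\big)^{1/r}.
$$

These are the $\ell_p$ counterparts of the local moments in Theorem 4.4 of Bartl et al. (2025). Note that $\nu_2\le\sigma(P)$.

**Proposition 7.** *For all $u,v\ge0$,*

$$
\omega_P(u,v)^{s-1}\le C_p\,\sigma(P)^{s-2}\Big(\nu_2\sqrt u+\inf_{r>1}\nu_r\,v^{1-1/r}\Big).
$$

*Proof.* See Appendix D for Proposition 6, and Appendix E for Theorem 5 and Proposition 7. ∎

**Remark 3.** For $p\le2$, the error in Theorem 5 is therefore at most a $p$-dependent multiple of $\sigma/\sqrt n+\nu_2\sqrt\eta+\inf_r\nu_r\varepsilon^{1-1/r}$. The next section shows that it can be much smaller.

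## 3 Analysis of examples and minimax rates

### 3.1 The discrete cube

For $1<p\le2$, let $\Phi(t)=\tanh\big(\operatorname{artanh}(t)/(p-1)\big)$, extended continuously to $[-1,1]$ and applied coordinatewise.

**Proposition 8.** *Let $1<p\le2$ and $d\ge280^2$. Let $P$ be a product measure on $\{-1,1\}^d$ with mean $\mu\in[-\frac14,\frac14]^d$. For every $\rho\in\mathcal D_P$, the point $y=m(\rho P)$ lies in $[-1,1]^d$ and satisfies*

$$
\|y-\Phi(\mu)\|_2\le\frac{2}{p-1}\Big(\|\rho-1\|_{L^2(P)}+\frac{140\|y\|_2}{d}\Big).
$$

*Proof.* See Appendix F. ∎

**Example 3.** Let $P$ be uniform on the cube, with $d$ large in terms of $p$. Here $\mu=0$, so the last term above can be absorbed in the left side. Since $\|y\|\le d^{1/p-1/2}\|y\|_2$ and $\sigma=d^{1/p}$, Theorem 5 gives

$$
\|\widehat m-m(P)\|\le C_p\,d^{1/p-1/2}\sqrt{\frac{d+\log(1/\delta)}{n}+\varepsilon}.
$$

On the other hand, $J(X)=d^{2/p-1}X$, so $\nu_2=d^{2/p-1}$. A local term based on $\nu_2$ is too large by a factor $d^{1/p-1/2}$.

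### 3.2 The Fréchet mean and the ordinary mean

In this section $\ell_p$ is infinite-dimensional and $\varepsilon=0$.

**Theorem 9.** *For every $n$ there is a finite family of distributions on the unit sphere of $\ell_p$ such that every estimator of $m$ has, for some member of the family, error at least $c_pn^{-1/(s(s-1))}$ with probability at least $1/5$. If $p\le2$, the family can be chosen so that $\sup_{u,v}\omega_P(u,v)$ is arbitrarily small for all its members.*

*Proof.* See Appendix F. ∎

For $p>2$ and fixed $\delta$, Proposition 7 bounds the local term by $O(n^{-1/(2(p-1))})$, which is of smaller order than this lower bound. Hence, for every $p$, the global term of Theorem 5 cannot be replaced by one of smaller order.

**Corollary 10.** *At confidence $9/10$, over all $P$ with $\sigma(P)\le1$, the minimax errors have the following orders as $n\to\infty$.*

| | $1<p\le2$ | $2\le p<\infty$ |
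|---|---|---|
| Fréchet mean | $n^{-1/2}$ | $n^{-1/(p(p-1))}$ |
| Ordinary mean | $n^{-(1-1/p)}$ | $n^{-1/2}$ |

*Proof.* The first row combines Theorem 5, Proposition 7 and Theorem 9. The second row is classical. Its upper bounds hold for the sample mean because $\ell_p$ has type $\min(p,2)$. The lower bound $n^{-1/2}$ already holds on a line, and the lower bound $n^{-(1-1/p)}$ is included in Appendix F. ∎

## 4 Discussion

This paper identifies the local term for Fréchet mean estimation in $\ell_p$ as a two-point modulus of continuity. The estimator adapts to the curvature of the risk without estimating it. It uses only that two distributions compatible with the data have neighbors with almost the same gradient field.

The results have three limitations. The estimator searches over distributions, and we make no claim of computational efficiency. The constants are large, and the contamination level must be below a small universal constant. The global term is optimal in the worst case, but not at each distribution.

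Theorem 4 holds in every metric space, whereas Proposition 6 uses the coordinates of $\ell_p$. We do not know whether the local modulus is attainable, with a dimension-free global term, in every uniformly convex space.

## Appendix A. Constants and standard tools

Set $C_1=86$, $C_0=24C_1^2$, $c_0=1/(44C_0)$ and $K=(2C_1+47\sqrt{C_0})^2$. Note that $K>66C_0$.

We use the following facts. For (T1)–(T4), see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

**(T1) Symmetrization.** We have $V_n(P,\mathcal F)\le2\,\mathbb E\sup_f|\frac1n\sum_i\xi_if(X_i)|$ and $\mathbb E\sup_f|\frac1n\sum_i\xi_i(f(X_i)-Pf)|\le2V_n(P,\mathcal F)$.

**(T2) Contraction.** For 1-Lipschitz functions $\psi_i$, we have $\mathbb E\sup_t\sum_i\xi_i\psi_i(t_i)\le\mathbb E\sup_t\sum_i\xi_it_i$. If $\psi_i(0)=0$, the same holds with absolute values and a factor 2.

**(T3) Khintchine and Doob.** We have $\mathbb E|\sum_i\xi_ia_i|\ge\|a\|_2/\sqrt2$. For $r>1$, we have $\mathbb E\max_l|\sum_{i\le l}\xi_ia_i|^r\le C_r\|a\|_2^r$.

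**(T4) Efron–Stein.** We have $\operatorname{Var}(\sup_t\sum_i\xi_it_i)\le2\sup_t\|t\|_2^2$.

**(T5) Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_g|P_ng-Pg|$ over a countable class with $|g-Pg|\le B$ and $\operatorname{Var}g\le v$. With probability at least $1-e^{-n\eta}$,
$$Z\le2\mathbb EZ+\sqrt{2v\eta}+\tfrac43B\eta .$$

**(T6) Uniform convexity** (Hanner, 1956). Unit vectors $a,b\in\ell_p$ satisfy $\|a+b\|\le2-c_p\|a-b\|^s$.

## Appendix B. Proof of Proposition 1

Put $\lambda=\eta+\varepsilon$ and $\beta=C_0\lambda$. Then $\beta\le1/44$ and $2\beta n\le k\le3\beta n$. The class $\operatorname{co}\mathcal F$ is countable and has the same $V_n$ as $\mathcal F$. We show that, with probability at least $1-\delta/2$,

$$
T_x(f)\le h_P(f)+11C_0V \tag{1}
$$

for all $f\in\operatorname{co}\mathcal F$ and all contaminations $x$. This suffices because $K>11C_0$.

**Step 1: centering at the median.** By (T3) and (T1),

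$$
\sqrt{n/2}\;P|f-Pf|\le\mathbb E\Big|\sum_i\xi_i(f(X_i)-Pf)\Big|\le2nV .
$$

A median of $f$ is within $P|f-Pf|$ of $Pf$, and hence within $2\sqrt{2n}\,V$.

Let $f^\uparrow$ be the quantile function of $f$ under $P$. Adding a constant to $f$ does not affect (1), so we may assume that $f^\uparrow(1/2)=0$ for every $f$. By (T1) and $\mathbb E|\sum_i\xi_i|\le\sqrt n$, the recentered class satisfies

$$
\mathbb E\sup_f\Big|\frac1n\sum_i\xi_if(X_i)\Big|\le2V+2\sqrt2\,V\le5V. \tag{2}
$$

**Step 2: concentration at the scale of each function.** For each $f$ define

$$
a=f^\uparrow(22\beta)\le0,\qquad b=f^\uparrow(1-\beta)\ge0,\qquad L=b-a+V/\lambda .
$$

Write $[t]_u^v$ for $t$ clipped to $[u,v]$. Let $\mathcal G$ consist of all the functions $[f/L]_{-1}^2$ and $[f/L-1]_0^1$, each $f$ with its own $L$. Since $1/L\le\lambda/V$, (2) and (T2) bound the Rademacher average of $\mathcal G$, with absolute values, by $20\lambda$.

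Multiply each $g\in\mathcal G$ by $\min\{1,\lambda/\sqrt{\eta Pg^2}\}$. This does not increase the Rademacher average, and it makes all variances at most $\lambda^2/\eta$. By (T1) and (T5) with $B=3$, the deviations of the rescaled functions are at most $80\lambda+\sqrt2\lambda+4\eta\le C_1\lambda$ with probability at least $1-\delta/2$. Undoing the scaling gives

$$
|P_ng-Pg|\le C_1\big(\lambda+\sqrt{\eta Pg^2}\big)\qquad\text{for all }g\in\mathcal G. \tag{3}
$$

From now on, assume (3) and fix $f$ and a contamination $x$.

**Step 3: bounding the trimmed mean.** The function $g=[f/L-1]_0^1$ satisfies $Pg^2\le Pg\le P(f>b)\le\beta$. By (3), the number of indices with $f(x_i)>2L$ is at most

$$
n\big(\beta+C_1\lambda+C_1\sqrt{\lambda\beta}+\varepsilon\big)\le2\beta n\le k .
$$

All these values are trimmed. Therefore $T_x(f)\le T_x(G)$, where $G=[f]_{-L}^{2L}$.

The range of $G$ has length at most $3L$. Trimming thus raises its average by at most $3Lk/n\le9\beta L$, and contamination raises it by at most $3\varepsilon L$.

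Let $S^2=\operatorname{Var}_PG$. Since $0$ is a median of $G$, we have $|PG|\le S$ and so $PG^2\le2S^2$. Applying (3) to $G/L$ and using $3\varepsilon+C_1\lambda\le\beta$, we obtain

$$
T_x(f)\le PG+2C_1\sqrt\eta\,S+10\beta L. \tag{4}
$$

**Step 4: a distribution that attains this bound.** We first build densities on $(0,1)$. Let $G^\uparrow=[f^\uparrow]_{-L}^{2L}$ and

$$
\rho_0=1+t\,(G^\uparrow-PG),\qquad t=\min\Big\{\frac1{6L},\ \frac{2C_1\sqrt\eta}{S}\Big\},
$$

with $t=1/(6L)$ if $S=0$. Then $\rho_0$ is a probability density with values in $[\frac12,\frac32]$, and $\|\rho_0-1\|_2\le2C_1\sqrt\eta$. Moreover,

$$
\int G^\uparrow\rho_0=PG+tS^2\ge PG+2C_1\sqrt\eta\,S-\beta L. \tag{5}
$$

This is clear if $t$ takes the second value. If it takes the first, then $S\le12C_1\sqrt\eta L$, so $2C_1\sqrt\eta S\le24C_1^2\eta L\le\beta L$.

The mass of $\rho_0$ on $(0,22\beta]$ lies between $11\beta$ and $33\beta$. Remove all of it and spread it uniformly over $(1-\beta,1)$. The resulting density $\rho$ satisfies

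$$
\rho\le35,\qquad\|\rho-\rho_0\|_\infty\le33,\qquad\|\rho-\rho_0\|_1\le66\beta .
$$

The mass has moved from a set where $G^\uparrow\le a$ to a set where $G^\uparrow\ge b$. Wherever $\rho>0$, we have $f^\uparrow\ge a\ge-L$, and hence $f^\uparrow\ge G^\uparrow$. Using (5), $b-a=L-V/\lambda$, and then (4),

$$
\int f^\uparrow\rho\ \ge\ \int G^\uparrow\rho_0+11\beta(b-a)\ \ge\ T_x(f)-11C_0V .
$$

It remains to check that this perturbation is admissible. The density $\rho_1=\rho_0+(\eta/\lambda)(\rho-\rho_0)$ is bounded by 35 and satisfies

$$
\|\rho-\rho_1\|_1\le66C_0\varepsilon\le K\varepsilon,\qquad
\|\rho_1-1\|_2\le2C_1\sqrt\eta+\frac\eta\lambda\sqrt{33\cdot66\,C_0\lambda}\le\sqrt{K\eta}.
$$

Couple $X\sim P$ with a uniform variable $W$ so that $f(X)=f^\uparrow(W)$ almost surely. By Jensen's inequality, the $P$-densities $\mathbb E[\rho(W)\mid X]$ and $\mathbb E[\rho_1(W)\mid X]$ obey the same bounds. The first therefore defines some $Q\in\mathcal N_P$, and $Qf=\int f^\uparrow\rho$. This proves (1). ∎

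## Appendix C. Proofs of Proposition 2 and Theorems 3 and 4

**Proof of Proposition 2.** The admissible pairs $(\rho,\rho_1)$ in Definition 1 form a bounded, closed, convex subset of $L^2(P)^2$. Thus $\mathcal N_P$, viewed as a set of densities, is convex and weakly compact. For $f\in L^1(P)$, the map $Q\mapsto Qf$ is weakly continuous on $\mathcal N_P$. Indeed, the densities are bounded, so it is a uniform limit of the maps given by truncations of $f$.

Let $t=K(V+V')$, and let $x$ lie in both acceptance regions. Since $T_x(-f)=-T_x(f)$, every $f\in\operatorname{co}\mathcal H$ satisfies

$$
\max_{Q\in\mathcal N_P,\,Q'\in\mathcal N_{P'}}(Qf-Q'f)=h_P(f)+h_{P'}(-f)\ge-t. \tag{6}
$$

Take $f_1,\dots,f_l\in\mathcal H$. The vectors $(Qf_j-Q'f_j)_{j\le l}$ form a compact convex set $D\subset\mathbb R^l$. Suppose that $D$ misses the orthant $[-t,\infty)^l$. Strict separation then gives a probability vector $\pi$ with $\max_{z\in D}\langle\pi,z\rangle<-t$. Since $D$ is bounded, $\pi$ can be taken rational, which contradicts (6).

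Hence the closed sets $\{(Q,Q'):Qf-Q'f\ge-t\}$, $f\in\mathcal H$, have the finite intersection property. By compactness they have a common point. As $\mathcal H$ is symmetric, that point satisfies $\|Q-Q'\|_{\mathcal H}\le t$. ∎

**Lemma 11.** *Let $(A_\alpha,\theta_\alpha,r_\alpha)$ be any family of open sets $A_\alpha\subseteq\mathcal X^n$, points $\theta_\alpha\in\Theta$ and radii $r_\alpha>0$. Suppose that $\mathsf d(\theta_\alpha,\theta_{\alpha'})\le r_\alpha+r_{\alpha'}$ whenever $A_\alpha$ and $A_{\alpha'}$ intersect. Then there is a Borel map $\widehat\theta$ such that $\mathsf d(\widehat\theta(x),\theta_\alpha)\le3r_\alpha$ for all $\alpha$ and all $x\in A_\alpha$.*

*Proof.* Let $r_*(x)=\inf\{r_\alpha:x\in A_\alpha\}$. For each rational $t$, the set $\bigcup_{r_\alpha<t}A_\alpha$ equals a countable subunion, by the Lindelöf property. One countable subfamily therefore gives the same infimum at every $x$. Enumerate it.

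If $0<r_*(x)<\infty$, return the center of its first member with $x\in A_\alpha$ and $r_\alpha<2r_*(x)$. If $r_*(x)=0$, take for each $l$ its first member with $x\in A_\alpha$ and $r_\alpha<1/l$. The centers form a Cauchy sequence, and we return their limit. If no set contains $x$, return a fixed point. This map is Borel, and the hypothesis gives the bound. ∎

**Proof of Theorem 3.** We have $|T_x(f)-T_{x'}(f)|\le\max_i|f(x_i)-f(x_i')|$. By equicontinuity, the acceptance regions are open.

Suppose that the regions of $(P,V)$ and $(P',V')$ intersect. Take $Q,Q'$ from Proposition 2 with $\mathcal H=\mathcal F$. They belong to $\mathcal P$ because their densities are bounded. The triangle inequality through $\theta(Q)$ and $\theta(Q')$ gives

$$
\mathsf d(\theta(P),\theta(P'))\le\bar\omega_P+K(V+V')+\bar\omega_{P'} .
$$

Lemma 11 therefore applies with radii $KV+\bar\omega_P$. Now use Proposition 1 with $V=V_n(P,\mathcal F)$. If this quantity is zero, let $V\downarrow0$. ∎

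**Proof of Theorem 4.** Choose $Q=\rho P\in\mathcal N_P(\eta/2,\varepsilon)$ with $\mathsf d(\theta(Q),\theta(P))>2r$, and let $Q_1=\rho_1P$ be as in Definition 1.

Let $E$ be the set of samples on which the estimator is within $r$ of $\theta(P)$. If $P^n(E^c)\le\delta$, Cauchy–Schwarz gives

$$
Q_1^n(E^c)\le\big(\delta(1+\eta/2)^n\big)^{1/2}\le(2\delta)^{1/4}\le\tfrac14 .
$$

The total variation distance between $Q$ and $Q_1$ is at most $\varepsilon/2$. Couple samples from these two laws optimally, point by point. By Markov's inequality, they differ in at most $\varepsilon n$ places with probability at least $1/2$. In that case the adversary presents the $Q_1$-sample, and otherwise it does nothing.

With probability at least $1/4$, the observed sample then lies in $E$. On $E$, the distance from the estimate to $\theta(Q)$ exceeds $r$. ∎

## Appendix D. Proof of Proposition 6

Put $b_i=\|x_i\|+R$, $c_i=b_i^{2-p}$ and $B=n^{1/2-1/s}(\sum_ib_i^2)^{1/2}$.

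**Step 1: the coordinatewise part of $J$.** We claim that

$$
\mathbb E\sup_{\|y\|\le R}\Big\|\sum_i\xi_ic_i\varphi(x_i-y)\Big\|_q\le C_pB. \tag{7}
$$

Since $c_iR^{p-1}\le b_i$, the term $\varphi(-y)\sum_i\xi_ic_i$ contributes at most $B$. We subtract it. For real $z$ and $w\ne0$,

$$
\varphi(z-w)-\varphi(-w)=\big(\varphi(z)+\mathbf 1_{p>2}|w|^{p-2}z\big)\,g(z/w),
\qquad g(t)=\frac{\varphi(t-1)+1}{\varphi(t)+\mathbf 1_{p>2}\,t},
$$

where $g(0)$ is defined by continuity. For $w=0$, the identity holds with $g$ replaced by 1.

The function $g$ has bounded variation on $\mathbb R$. On $[-2,2]$, it is the product of $(\varphi(t-1)+1)/t$, which is smooth near 0, with $|t|^{2-p}$ if $p\le2$ or with $(1+|t|^{p-2})^{-1}$ if $p>2$. For $|t|\ge2$, it equals $\varphi(1-1/t)+\varphi(1/t)$, multiplied by $(1+|t|^{2-p})^{-1}$ if $p>2$. All these factors have bounded variation on the stated ranges.

For a coordinate $j$, order the indices $i$ by the value of $x_{ij}$. In this order, let $M_j$ be the largest absolute partial sum of $\xi_ic_i\varphi(x_{ij})$, and let $M_j'$ be that of $\xi_ic_ix_{ij}$. Summation by parts gives, for all $w$ simultaneously,

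$$
\Big|\sum_i\xi_ic_i\big(\varphi(x_{ij}-w)-\varphi(-w)\big)\Big|\le C_p\big(M_j+\mathbf 1_{p>2}|w|^{p-2}M'_j\big).
$$

Take $w=y_j$. By Hölder's inequality, the $\ell_q$ norm of the left side is at most $C_p(\|M\|_q+\mathbf 1_{p>2}R^{p-2}\|M'\|_p)$.

For vectors $a_i\in\ell_r$ with $r>1$, (T3) bounds the expected $\ell_r$ norm of such maximal partial sums by

$$
C_r\Big\|\Big(\sum_ia_i^2\Big)^{1/2}\Big\|_r\le C_r\Big(\sum_i\|a_i\|_r^{r\wedge2}\Big)^{1/(r\wedge2)} .
$$

We have $\|c_i\varphi(x_i)\|_q\le b_i$ and $1/(q\wedge2)=1-1/s$, so $\mathbb E\|M\|_q\le C_pB$. If $p>2$, then $R^{p-2}c_i\|x_i\|\le b_i$, so $R^{p-2}\mathbb E\|M'\|_p\le C_pB$. This proves (7).

**Step 2: Lipschitz radial weights.** For $\|y\|\le R$ and $\|v\|\le1$, define

$$
N_i(y)=\frac{\|x_i-y\|^p}{b_i^p}\in[0,1],\qquad U_i(y,v)=\frac{\langle\varphi(x_i-y),v\rangle}{b_i^{p-1}}\in[-1,1].
$$

Write $\mathcal R(t)=\mathbb E\sup_{y,v}\sum_i\xi_ib_it_i(y,v)$. Then (7) says that $\mathcal R(U)\le C_pB$. Also,

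$$
N_i(y)-N_i(0)=-\frac{pR}{b_i}\int_0^1U_i(ty,y/R)\,dt .
$$

Since $R\le b_i$, (T2) gives $\mathcal R(N)\le p\,\mathcal R(U)$.

Let $w_i$ be bounded by 1 and 1-Lipschitz on the range of $N_i$. We use the identity $wU=\frac14(w+U)^2-\frac14(w-U)^2$, and the fact that $t^2/4$ is 1-Lipschitz on $[-2,2]$. By (T2),

$$
\mathcal R\big(w(N)U\big)\le2\mathcal R(N)+2\mathcal R(U)\le C_pB. \tag{8}
$$

By scaling, (8) also holds when the sup norms and Lipschitz constants of the $w_i$ are bounded in terms of $p$.

**Step 3: distant points.** We have

$$
\langle J(x_i-y),v\rangle=b_i\,N_i^{(2-p)/p}\,U_i .
$$

The weight $N^{(2-p)/p}$ may be singular at zero, so we split it by scale. Let $\chi(t)=[2-t]_0^1$ and $\kappa_r(t)=\chi(t/r)-\chi(2t/r)$. The function $\kappa_r$ takes values in $[0,1]$ and vanishes outside $(r/2,2r)$. For $t>0$,

$$
1=\big(1-\chi(t/R)\big)+\sum_{r\in\{R,R/2,R/4,\dots\}}\kappa_r(t).
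$$

Insert this identity at $t=\|x_i-y\|$, and consider its first term.

If $\|x_i\|>3R$, the cutoff equals 1 for every $y$, and $N_i\ge2^{-p}$. If $\|x_i\|\le3R$, then $b_i\in[R,4R]$, and the cutoff vanishes when $N_i\le4^{-p}$. In both cases, the cutoff times $N_i^{(2-p)/p}$ is a $C_p$-bounded, $C_p$-Lipschitz function of $N_i$. By (8), this term contributes at most $C_pB$.

**Step 4: nearby points.** Fix a scale $r$ and let $I(y)=\{i:\|x_i-y\|<2r\}$. Choose centers $z_1,z_2,\dots$ greedily. The center $z_l$ maximizes $|I(z)|$ among all $z$ for which $I(z)$ is nonempty and disjoint from $I(z_1),\dots,I(z_{l-1})$. Stop when there is no such point. Then $\sum_l|I(z_l)|\le n$.

Let $Y_l$ be the set of $y$ for which $l$ is the first index with $I(y)\cap I(z_l)\neq\emptyset$. Every $y$ with $I(y)\ne\emptyset$ belongs to some $Y_l$, and the other $y$ contribute zero. For $y\in Y_l$, the greedy choice gives

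$$
\|y-z_l\|\le4r,\qquad|I(y)|\le|I(z_l)| .
$$

Define

$$
Z_l=\sup_{y\in Y_l,\ \|v\|\le1}\ \sum_i\xi_i\,\kappa_r(\|x_i-y\|)\,\langle J(x_i-y),v\rangle .
$$

Only points with $\|x_i-z_l\|\le6r$ contribute to $Z_l$. Apply (8) to these points, translated by $-z_l$, with radius $4r$. The new $b_i$ lie in $[4r,10r]$. The weights vanish for $N_i\le20^{-p}$ and are $C_p$-bounded and $C_p$-Lipschitz. Hence $\mathbb EZ_l\le C_prn^{1-1/s}$.

Each sum in $Z_l$ has at most $|I(z_l)|$ nonzero coefficients, each of size at most $2r$. By (T4), $\operatorname{Var}Z_l\le8r^2|I(z_l)|$. Therefore

$$
\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\Big(\sum_l\operatorname{Var}Z_l\Big)^{1/2}\le C_prn^{1-1/s}+r\sqrt{8n}\le C_prn^{1-1/s}.
$$

Summing over the scales gives $C_pRn^{1-1/s}\le C_pB$. ∎

## Appendix E. Proofs of Theorem 5 and Proposition 7

**Lemma 12.** *Let $Q,Q'$ have finite second moments, and let $D=\|m(Q)-m(Q')\|$. Then*

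$$
D^{s-1}\le C_p\,\big(\sigma(Q')+D\big)^{s-2}\,\big\|Q'J(X-m(Q))\big\|_q .
$$

*Proof.* We first verify the standard monotonicity inequality

$$
\langle J(a)-J(b),a-b\rangle\ge c_p\|a-b\|^s\max(\|a\|,\|b\|)^{2-s}. \tag{9}
$$

By symmetry and homogeneity, assume that $\|a\|=1$ and $h=\|b\|\le1$. Put $e=\|a-b\|\le2$. The left side of (9) is at least $(1-h)^2+(h-\langle J(a),b\rangle)$, and both terms are nonnegative.

If $1-h\ge e/4$, the first term suffices. Otherwise $h\ge1/2$ and $\|a-b/h\|\ge3e/4$. Then (T6) gives $1+\langle J(a),b/h\rangle\le\|a+b/h\|\le2-c_pe^s$, and the second term suffices.

Now assume $D>0$. Apply (9) to $a=X-m(Q)$ and $b=X-m(Q')$, and integrate against $Q'$. Since $Q'J(b)=0$, the left side is at most $D\|Q'J(a)\|_q$. By Jensen's inequality, the right side is at least $c_pD^s(\sigma(Q')+D)^{2-s}$. ∎

We also need a crude bound. If $Q\le35P$, then $Q\|X-m(P)\|^2\le35\sigma^2(P)$. The definition of $m(Q)$ and the triangle inequality in $L^2(Q)$ then give

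$$
\sigma(Q)\le6\sigma(P),\qquad\|m(Q)-m(P)\|\le12\sigma(P). \tag{10}
$$

**Proof of Theorem 5.** *The true distribution is accepted.* Apply (T1) and Proposition 6 to the points $X_i-m(P)$, with $R=21\tau$. Jensen's inequality gives

$$
V_n(P,\mathcal F_{P,\tau})\le C_p\tau n^{-1/s}.
$$

This fixes the constant in the first acceptance condition. By Proposition 1, that condition holds with probability at least $1-\delta/2$.

Next, $P(\|X-m(P)\|\ge4\tau)\le1/16$. By Hoeffding's inequality, more than $n/4$ clean points fall in this set with probability at most $e^{-n/15}\le\delta/2$. Since $\varepsilon<1/4$, the pair $(P,\tau)$ is accepted with probability at least $1-\delta$.

*Accepted candidates are close.* Suppose that one sample accepts both $(P,\tau)$ and $(P',\tau')$, with $\tau\le\tau'$. The two majorities share an observation, so $\|m(P)-m(P')\|<8\tau'$.

Let $\mathcal H$ be the part of $\mathcal F_{P,\tau}$ with $\|y-m(P)\|<13\tau$. Then $\mathcal H\subseteq\mathcal F_{P',\tau'}$. Proposition 2 gives $Q\in\mathcal N_P$ and $Q'\in\mathcal N_{P'}$ with

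$$
\|Q-Q'\|_{\mathcal H}\le C_p\tau'n^{-1/s}.
$$

By (10), $m(Q)$ lies in the open ball of radius $13\tau$ about $m(P)$. By density and dominated convergence, the last bound extends to $y=m(Q)$ and all $\|v\|\le1$. Since $QJ(X-m(Q))=0$, we obtain

$$
\|Q'J(X-m(Q))\|_q\le C_p\tau'n^{-1/s}.
$$

Again by (10), $\sigma(Q')\le6\tau'$ and $\|m(Q)-m(Q')\|\le32\tau'$. Lemma 12 now gives $\|m(Q)-m(Q')\|\le C_p'\tau'n^{-1/(s(s-1))}$, which fixes $C'_p$. Hence

$$
\|m(P)-m(P')\|\le\bar\omega_P+\bar\omega_{P'}+C_p'\tau'n^{-1/(s(s-1))},
$$

and this is at most the sum of the two attached radii.

*Conclusion.* The classes $\mathcal F_{P,\tau}$ are equicontinuous because $J$ is uniformly continuous on bounded sets. Both acceptance conditions are therefore open, and Lemma 11 applies. Take $\tau=\sigma(P)$, or let $\tau\downarrow0$ if $\sigma(P)=0$. ∎

**Proof of Proposition 7.** Let $Q=\rho P\in\mathcal N_P(u,v)$ and write $\rho-1=(\rho_1-1)+(\rho-\rho_1)$. We have $PJ(X-m(P))=0$ and $|\rho-\rho_1|\le35$. Hölder's inequality gives

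$$
\|QJ(X-m(P))\|_q\le\nu_2\sqrt u+35\,\nu_rv^{1-1/r}.
$$

Apply Lemma 12 to the pair $(P,Q)$ and use (10). ∎

## Appendix F. Proofs for Section 3

**Proof of Proposition 8.** Let $Q=\rho P$. Clipping coordinates reduces all distances to points of the cube, so $y\in[-1,1]^d$.

Write $|X_j-y_j|^p=\alpha_j-\gamma_jX_j$, where

$$
\alpha_j=\frac{(1+y_j)^p+(1-y_j)^p}{2}\ge1,\qquad\gamma_j=\frac{(1+y_j)^p-(1-y_j)^p}2,\qquad|\gamma_j|\le2|y_j| .
$$

Then $N=\|X-y\|^p$ satisfies $PN\ge d/2$ and $\operatorname{Var}_PN\le4\|y\|_2^2$.

Let $W=(N/PN)^{(2-p)/p}$. The exponent lies in $[0,1)$, so $|W-1|\le|N/PN-1|$. Thus $\|W-1\|_{L^2(P)}\le4\|y\|_2/d$, and

$$
\|W\rho-1\|_{L^2(P)}\le\|\rho-1\|_{L^2(P)}+\frac{140\|y\|_2}d,\qquad QW\ge1-\frac{140}{\sqrt d}\ge\frac12 .
$$

Put $\widetilde\mu_j=Q(WX_j)/QW$. Then $\widetilde\mu_j-\mu_j=P[(W\rho-1)(X_j-\mu_j)]/QW$. The variables $X_j-\mu_j$ are orthogonal in $L^2(P)$ with norm at most one. Bessel's inequality gives

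$$
\|\widetilde\mu-\mu\|_2\le2\|W\rho-1\|_{L^2(P)}.
$$

The condition $QJ(X-y)=0$ reads

$$
(1+\widetilde\mu_j)(1-y_j)^{p-1}=(1-\widetilde\mu_j)(1+y_j)^{p-1},
$$

that is, $y=\Phi(\widetilde\mu)$. Finally, $|\Phi(t)|\ge|t|$, so

$$
0\le\Phi'(t)=\frac{1-\Phi(t)^2}{(p-1)(1-t^2)}\le\frac1{p-1}.
$$

Combining these bounds proves the proposition. ∎

**Proof of Theorem 9 for $p\le2$.** Consider the product measures on $\{-1,1\}^d$ with means $\mu\in\{\pm1/(4\sqrt n)\}^d$, and draw $\mu$ uniformly.

Two sample laws that differ in one sign have Kullback–Leibler divergence at most $3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Any guess of a given sign is therefore wrong with probability at least $1/3$. It follows that, with probability at least $1/5$, at least $d/6$ guesses are wrong.

Apply this to the signs of an estimator $\widehat m$. Since $|\Phi(\mu_j)|\ge|\mu_j|$, with probability at least $1/5$,

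$$
\|\widehat m-\Phi(\mu)\|\ge\frac{(d/6)^{1/p}}{4\sqrt n}.
$$

By Proposition 8, $\|m(\rho P)-\Phi(\mu)\|\le C_pd^{1/p-1/2}$ for every $\rho\in\mathcal D_P$, including $\rho=1$.

Rescale the cube by $d^{-1/p}$, which places it on the unit sphere. The error is then at least $1/(24\sqrt n)-C_pd^{-1/2}$, and every modulus is at most $2C_pd^{-1/2}$. It remains to take $d$ large. ∎

**Proof of Theorem 9 for $p>2$.** The following construction works for all $p>1$. Let $d=2n$. For $u\in\{-1,1\}^d$, let $P_u$ be uniform on $\{u_1e_1,\dots,u_de_d\}$, where the $e_j$ are the coordinate vectors.

By symmetry and uniqueness, $m(P_u)=tu$, where $t$ minimizes $|1-t|^p+(d-1)|t|^p$. Thus

$$
t=\frac{1}{1+(d-1)^{1/(p-1)}}\ge\frac12\,d^{-1/(p-1)} .
$$

Draw $u$ uniformly. Given the sample, at least $n$ signs are unobserved, independent and uniform. With probability at least $1/2$, any estimator errs by at least $t$ on at least $n/2$ of these coordinates. Its error is then at least

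$$
t\,(n/2)^{1/p}\ge c_p\,n^{-1/(p(p-1))}.
$$

The ordinary mean of $P_u$ is $u/d$. The same argument with $t=1/d$ gives the lower bound $c_pn^{-(1-1/p)}$ used in Corollary 10. ∎
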